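# A Short Proof of Consistency for Anytime Skeleton Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Skeleton Learning (SL) asks which pairs of variables are adjacent in a directed graphical model of the data. The REAL algorithm of Ding et al. (2020) performs SL in the presence of Functional Dependencies (FDs), which can invalidate faithfulness. Its main guarantee is consistency, and the published route to it passes through rules for transferring independence and d-separation, two special FD structures, and then the general structure. In this paper, we replace that route by one choice of variable order. With the functionally determined variables listed last, the Markov property and minimality are checked together, one variable at a time, without distinguishing FD structures. The same order shows that REAL discards every false edge. We obtain the full consistency theorem without assuming any result of the original paper.

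## Introduction

Skeleton Learning (SL) is the first stage of many causal discovery methods: it decides which variables are directly linked and leaves the directions for later. Its correctness usually rests on faithfulness. Tabular data often break this assumption through Functional Dependencies (FDs), as when a product code fixes a product category.

Ding et al. (2020) designed REAL for such data. It learns a skeleton on the *roots*, the variables that no other variable determines, and attaches each remaining variable to one root that determines it. Their main theorem (Theorem 5) says that this procedure is consistent. Its structural core (Theorem 3) says that the attachment step produces a *harmonious* Directed Acyclic Graph (DAG), one that is both Markovian and minimal.

A proof has two things to establish. The first is that attachment is valid for every pattern of FDs. Ding et al. approach this through three lemmas and separate theorems for single-root and single-sink patterns. The second is that the search on the roots ends with the right edges, although it may admit false candidates along the way.

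In this paper, we settle both by listing the roots in topological order and the other variables after them. Our contributions are as follows.

1. We prove the attachment theorem in one paragraph for all FD structures at once, together with its converse.
2. We deduce the full consistency theorem, for arbitrary scheduling and ranking rules and under a weaker hypothesis than faithfulness.

The tools are classical. The ordering criterion is due to Verma and Pearl (1988), and the search is analyzed by the usual argument for MMPC-type algorithms (Tsamardinos, Brown and Aliferis 2006). We prove both. The simplification comes from applying the ordering criterion to FDs.

## Approach

### Preliminaries

Let $\mathcal V$ be a finite set of categorical variables with joint distribution $P$. Zero probabilities are allowed, and a conditional distribution given a null event is fixed arbitrarily. Subgraphs retain all vertices. We use the setting and definitions of Ding et al.

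**Markov Properties.** $P$ is *Markovian* to a DAG $G$ if it is the product of the conditional distributions $P(V\mid pa(V))$, where $pa(V)$ is the parent set of $V$. It has the *Global Markov Property* (GMP) if every d-separation in $G$ is a conditional independence in $P$. For every DAG, the two properties are equivalent (Lauritzen 1996). Ding et al. also take this textbook fact as a preliminary. For completeness, the Appendix proves it.

**Harmony.** $G$ is *harmonious* for $P$ if $P$ is Markovian to $G$ (equivalently, has the GMP) and is Markovian to no proper subgraph of $G$.

**Faithfulness.** $P$ is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$.

**FDs and Roots.** A variable $X$ *determines* another variable $Z$ if $Z=f(X)$ almost surely for some function $f$. As in Ding et al., no variable is constant and no two variables determine each other. Let $R$ be the set of *roots*, the variables determined by no other variable, and let $P_R$ be their marginal distribution.

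Determination is transitive and has no cycles, so every non-root is determined by some root. A *simplified FD graph* $F$ consists of exactly one edge $X\to Z$ for each non-root $Z$, where $X$ is any root that determines $Z$.

**The Learning Problem.** Faithfulness is assumed only on $R$, where there are no FDs. A *correct skeleton* is the undirected version of a DAG harmonious for $P$. This is the target set by the FD-DAG Problem of Ding et al.

### Approach Overview

Lemma 1 turns harmony into a separate condition on each variable. Theorem 1 checks that condition for the non-roots, and Lemma 2 treats the search on the roots. Theorem 2 combines them into consistency.

### Screening Sets

**Definition 1 (screen).** Fix an order $V_1,\dots,V_d$ of the variables. A set $S\subseteq\{V_1,\dots,V_{i-1}\}$ *screens* $V_i$ if, for all values,

$$P(v_1,\dots,v_i)=P(v_1,\dots,v_{i-1})\,P(v_i\mid s). \tag{1}$$

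It is a *minimal screen* if, in addition, no proper subset of $S$ screens $V_i$.

If $S$ screens $V_i$, summing (1) over the predecessors outside $S\cup\{X\}$ gives

$$X\perp V_i\mid S\qquad\text{for each predecessor } X\notin S. \tag{2}$$

**Lemma 1.** Let $G$ be a DAG whose edges all point forward in the order.

(a) $P$ is Markovian to $G$ if and only if $pa(V_i)$ screens $V_i$ for every $i$.

(b) $G$ is harmonious for $P$ if and only if $pa(V_i)$ is a minimal screen of $V_i$ for every $i$.

*Proof.* (a) If all parent sets screen, applying (1) for $i=d,\dots,1$ gives the factorization. Conversely, summing the factorization over $v_d,\dots,v_{i+1}$ in turn gives

$$P(v_1,\dots,v_i)=\prod_{j\le i}P(v_j\mid pa(V_j)).$$

Comparing this identity for $i$ and $i-1$ gives (1).

(b) The subgraphs of $G$ arise by shrinking parent sets independently, and their edges still point forward. Apply (a) to $G$ and to each subgraph. ■

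### FD Solver

**Theorem 1 (attachment).** Let $G_1$ be a DAG on $R$ and $F$ a simplified FD graph. Then $G_1\cup F$ is a DAG, and it is harmonious for $P$ if and only if $G_1$ is harmonious for $P_R$.

*Proof.* List the roots in a topological order of $G_1$, followed by the non-roots in any order. All edges point forward, so $G_1\cup F$ is a DAG and Lemma 1(b) applies. A root has the same parents and predecessors in $G_1\cup F$ as in $G_1$, so its condition is the same in both graphs. It remains to check that $\{X\}$ is a minimal screen of a non-root $V_i=f(X)$ with parent $X$. It screens, because both sides of (1) equal $P(v_1,\dots,v_{i-1})\,\mathbf 1[v_i=f(x)]$. The empty set does not, because (2) would make $f(X)$ independent of $X$, and hence constant. ■

A sound and complete DAG learner on $R$ returns a DAG harmonious for $P_R$. The "if" direction is therefore Theorem 3 of Ding et al. It requires no faithfulness.

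### Best-First Skeleton Learning

We first restate the search. Each root $T$ keeps a list $L_T$, initially empty, which Ding et al. call $RawPC[T]$ before pruning and $PrunedPC[T]$ afterwards. For a target $T$, say that a set $L\subseteq R\setminus\{X,T\}$ *rejects* $X$ if $X\perp T\mid S$ for some $S\subseteq L$. With correct Conditional Independence (CI) tests, this is exactly when their procedure RobustCorr returns null. An uninterrupted run of BestFirstGrowing works as follows.

- **Grow.** In each round, select an unfinished root $T$. If some root outside $L_T\cup\{T\}$ is not rejected by $L_T$, add one such root to $L_T$. Otherwise, mark $T$ finished and prune its list.
- **Prune.** Visit each $X\in L_T$ once, and delete it if the current $L_T\setminus\{X\}$ rejects it.
- **AND-Rule.** When all roots are finished, join $X$ and $T$ exactly when $X\in L_T$ and $T\in L_X$.

REAL returns these edges together with the skeleton of $F$. Its priority queue and percentile score only decide which target and which candidate come next. We allow these choices to be arbitrary.

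**Lemma 2.** Suppose that $P_R$ is Markovian to a DAG $G^*$ and that

$$X\not\perp T\mid S\quad\text{for all } X,T \text{ adjacent in } G^* \text{ and all } S\subseteq R\setminus\{X,T\}. \tag{3}$$

With correct CI tests, every uninterrupted run of BestFirstGrowing ends within $|R|^2$ rounds and returns the skeleton of $G^*$.

*Proof.* Each selection of $T$ enlarges $L_T$ or finishes $T$, so $T$ is selected at most $|R|$ times.

By (3), a neighbor of $T$ is never rejected. It is therefore in $L_T$ when $T$ finishes, and it stays there throughout pruning. Hence every edge of $G^*$ is returned.

Now let $X$ and $T$ be non-adjacent, named so that $X$ precedes $T$ in a topological order of $G^*$. Lemma 1(a) and (2) give $X\perp T\mid pa(T)$. We have just seen that $pa(T)\subseteq L_T\setminus\{X\}$ throughout pruning. So $X$ is deleted from $L_T$ if it is present, and the AND-Rule does not join the pair. ■

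**Theorem 2 (consistency).** Suppose that $P_R$ is faithful to a DAG $G^*$. Given the true FDs and correct CI tests, every uninterrupted run of REAL terminates and returns the skeleton of $G^*\cup F$, and this DAG is harmonious for $P$.

*Proof.* Faithfulness makes $P_R$ Markovian to $G^*$. It also gives (3), since adjacent vertices cannot be d-separated. By Lemma 2, REAL terminates with the skeleton of $G^*\cup F$.

In a topological order of $G^*$, each $pa(T)$ screens $T$ by Lemma 1(a). No proper subset does, since (2) applied to an omitted parent would contradict (3). Thus $G^*$ is harmonious for $P_R$ by Lemma 1(b), and $G^*\cup F$ is harmonious for $P$ by Theorem 1. ■

This is Theorem 5 of Ding et al. The proof uses only the Markov property and (3), a weakening of faithfulness known as adjacency-faithfulness (Ramsey, Spirtes and Zhang 2006).

**The infinite data limit.** Suppose that REAL receives $N$ i.i.d. records and that the error probability of each CI test tends to zero as $N\to\infty$. A true FD holds in the sample almost surely. A false FD is refuted once two value pairs $(x,z)$ and $(x,z')$ with $z\ne z'$, each of positive probability, have appeared. There are finitely many possible FDs and CI statements. Hence all are decided correctly, and the conclusion of Theorem 2 holds, with probability tending to one.

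## Evaluation

### Comparison with the Original Development

Table 1 matches the two developments. Ding et al. defer their proofs to an online supplement that was not available to us, so the comparison concerns the chain of statements printed in their paper.

| Ding et al. (2020) | This paper |
|---|---|
| Lemma 1: dependence and screening under an FD | Last two sentences of the proof of Theorem 1 |
| Lemma 2: transfer of independence along an FD | Not needed |
| Lemma 3: transfer of d-separation from a leaf | Not needed |
| Theorem 1: single-root structure | Not needed; a special case of Theorem 1 |
| Theorem 2: single-sink structure | Not needed; a special case of Theorem 1 |
| Theorem 3: general structure | Theorem 1, with a converse |
| Lemma 5: correctness of the search | Lemma 2, under a weaker hypothesis |
| Theorem 5: consistency | Theorem 2 |

*Table 1. Correspondence between the two developments.*

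The saving has a simple cause. A direct check of the GMP must consider conditioning on $f(X)$ without conditioning on $X$, and must track how attached variables interact. In our order, the condition for a root involves only roots. The condition for a non-root holds whatever else precedes it, because its parent already fixes its value.

### Scope of the Guarantee

Correctness cannot be strengthened to recovery of the generating skeleton on all of $\mathcal V$. Let $X$ be uniform on $\{0,\dots,7\}$, with $Y=X\bmod 4$ and $Z=X\bmod 2$. The chain $X\to Y\to Z$ and the fork $Y\leftarrow X\to Z$ generate the same distribution, and both are harmonious by Lemma 1. No algorithm can distinguish them from these data.

Ding et al. also state a uniqueness result (their Theorem 4), which is separate from consistency and is not used here. With FDs restricted to single variables, it needs a further hypothesis. Let $A,B$ be independent fair bits, $Z=A\oplus B$ and $X=(A,B)$. Then $X$ is the only variable that determines $Z$. Yet in the order $A,B,Z,X$, the sets $\emptyset,\emptyset,\{A,B\},\{A,B\}$ are minimal screens. They define a harmonious DAG in which $X$ and $Z$ are not adjacent.

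## Related Work

The algorithm, the notion of harmony, and the attachment and consistency theorems are due to Ding et al. (2020). Ma et al. (2023) carry harmonious skeletons over to a setting with latent confounders, which we do not treat.

Screens are the tail boundaries of Verma and Pearl (1988). Their Theorem 2 and Corollary 2 show that minimal tail boundaries yield a minimal independence map, and Lemma 1 is the familiar chain-rule form of this result (see also Pearl 1988). The criterion does not require a strictly positive distribution, which is why it suits FDs.

Growing candidate neighbor sets, pruning them and enforcing symmetry is the design of MMPC (Tsamardinos, Brown and Aliferis 2006). Peña et al. (2007) examine the need for the symmetry step, and Aliferis et al. (2010) prove correctness for a general family of such procedures. Lemma 2 applies their line of argument to REAL, and we claim no novelty for it.

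## Conclusions

We have given a short and complete proof that REAL is consistent. In an order that puts the roots first, the chosen determinant of each remaining variable is a minimal screen, which proves the attachment theorem. Of two non-adjacent roots, the later one discards the earlier, which proves that the search is correct.

## Appendix: The Textbook Equivalence

We prove the one background fact quoted in the Preliminaries. The argument is the standard one by ancestral sets (Lauritzen 1996), phrased with walks in the manner of Shachter (1998).

A position on a walk is a *collider* if it is interior and both incident edges point to it. A walk is *active* given $C$ if each collider has a descendant in $C$ (possibly itself) and all other positions lie outside $C$. For disjoint $A,B,C$, the set $C$ *d-separates* $A$ from $B$ if no active path joins them.

An active walk can be shortened to an active path by repeatedly cutting out the part between two visits to a vertex $V$. If $V$ is a non-collider after the cut, it was one at one of the two visits, so $V\notin C$. If it is a collider after the cut, then either it was one at the first visit, or the removed part left $V$ by an outgoing edge and, by acyclicity, met a collider descending from $V$. Either way, $V$ has a descendant in $C$.

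**GMP implies Markovian.** Fix a topological order. A path from $V$ to an earlier non-parent either begins by passing through a parent of $V$ as a non-collider, or contains a collider later than $V$. Neither kind is active given $pa(V)$. By the GMP, $pa(V)$ screens $V$, and repeated use of (1) gives the factorization.

**Markovian implies GMP.** Let $C$ d-separate $A$ from $B$, and let $W$ consist of $A\cup B\cup C$ and its ancestors. Summing out the other variables, children first, leaves the factorization on $W$. We may therefore restrict the graph to $W$.

Let $U$ be the set of endpoints of active walks that start in $A$ and have all their colliders in $C$. Then $A\subseteq U$ and $U\cap(B\cup C)=\emptyset$. We claim that if a family $\{V\}\cup pa(V)$ meets $U$, then it lies in $U\cup C$.

- If $V\in C$, a walk reaching one parent continues through the collider $V$ to any parent outside $C$.
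- If $V\notin C$, a walk reaching a parent continues to $V$, so $V\in U$ in any case. Follow a directed path from $V$ to its first vertex $Y$ in $A\cup B\cup C$, allowing $Y=V$. We cannot have $Y\in B$, since then $Y\in U$. If $Y\in A$, start a walk at $Y$. If $Y\in C$, extend the walk reaching $V$ down to $Y$. In both cases, climb the path back to $V$ and continue to any parent outside $C$.

This proves the claim. Every factor therefore involves only $U\cup C$ or only $W\setminus U$. Hence $U\perp W\setminus(U\cup C)\mid C$, and in particular $A\perp B\mid C$. ■
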